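# SHARP DIMENSION-FREE APPROXIMATION BOUNDS FOR ℓ₂-ℓₚ MINIMIZATION UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bound theory of Chen, Xu, and Ye gives a natural unit for the ℓ₂-ℓₚ objective $f$, in which the regularization parameter is 1 and the columns have norm at most 1. We ask how close an efficient algorithm can come to the global minimum $f^*$ in this unit, with no dependence on the dimensions. A point of value at most $2\max\{f^*,(f^*)^{1/p}\}$ can be computed in polynomial time. Our main result is that this order is optimal: for each rational $p\in(0,1)$, assuming the exponential time hypothesis, no polynomial-time algorithm guarantees the value $o((f^*)^{1/p})$. Under the same hypothesis, no polynomial-time algorithm improves the $K^{-1/2}$ rate of greedy $K$-term approximation in general dictionaries, even for targets with ℓₚ-bounded coefficients. We also show, unconditionally, that ℓₚ descent restricted to the columns chosen by orthogonal matching pursuit has worst-case exponent at least $2/p$, whereas alternating greedy steps with exact local minimization gives $1/p$.

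**Key words.** ℓₚ regularization, lower bound theory, hardness of approximation, greedy approximation, orthogonal matching pursuit

**AMS subject classifications.** 90C26, 90C60, 68Q17, 41A46

## 1. Introduction.

This paper concerns the global minimum $f^*$ of

$$f(x)=\|Ax-b\|^2+\lambda\|x\|_p^p,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has columns $a_i$, $\lambda>0$, and $0<p<1$. Chen, Xu, and Ye [8, Theorem 2.1] proved that each nonzero entry of a local minimizer satisfies

$$|x_i|\ge\left(\frac{\lambda p(1-p)}{2\|a_i\|^2}\right)^{\frac1{2-p}}.$$

They also proposed the hybrid OMP-SG method, which selects columns by orthogonal matching pursuit (OMP) and then applies a smoothing gradient method to $f$ on those columns.

Their bound fixes a scale for the problem. Let $\bar a=\max_i\|a_i\|$ and $\ell=(\lambda/\bar a^2)^{1/(2-p)}$. Measuring $x$ in units of $\ell$ and $f$ in units of $\lambda\ell^p$ gives a problem of the same form with

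$$\lambda=1,\qquad \|a_i\|\le1\quad\text{for all } i. \tag{1.2}$$

We assume (1.2) throughout. Every local minimizer then satisfies

$$x_i\ne0\quad\Rightarrow\quad |x_i|\ge L:=\big(p(1-p)/2\big)^{\frac1{2-p}}. \tag{1.3}$$

In particular, a global minimizer has at most $f^*/L^p$ nonzero entries, whatever $m$ and $n$ are. This suggests two questions. What is the best value, as a function of $f^*$ alone, that a polynomial-time algorithm can guarantee? Does the hybrid method reach it?

Exact minimization of (1.1) is strongly NP-hard [7]. For general data, so is minimization up to an additive error of order $\lambda m^{c_1}n^{c_2}$ with $c_1+c_2<1$ [9]. Computational lower bounds for sparse regression appear in [13, 19], and for the related problem of finding sparse codewords in [3, 15, 20]. These results do not determine the guarantee in question. For that, one needs hard instances in which the residual of every sparse vector has a lower bound of exactly the right order.

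Our main contribution is to construct such instances. A simple rounding argument first gives, in polynomial time, a point with

$$f(x)\le2\max\{f^*,(f^*)^{1/p}\}\qquad\text{and}\qquad f(x)\le 2\max\{1,f(0)^{1-p}\}\,f^*. \tag{1.4}$$

For rational $p$, we prove that neither $(f^*)^{1/p}$ nor $f(0)^{1-p}$ can be replaced by a function of smaller order, under the following hypothesis.

**(H)** *There is no constant $c$ such that, for every fixed $k$, the existence of a $k$-clique in a graph with $\nu$ vertices can be decided in time $O(\nu^c)$.*

This is the nonuniform form of FPT ≠ W[1], and it follows from the exponential time hypothesis; see [6].

The construction also applies to nonlinear approximation. If $b=Ay$ with $\|y\|_p\le1$, then $b$ has $K$-term approximations with error $O(K^{1/2-1/p})$, while the general guarantee for OMP is $K^{-1/2}$. Both bounds are due to DeVore and Temlyakov [12], who also showed that the pure greedy algorithm can be this slow on a two-term target. We show that, under (H), no polynomial-time algorithm guarantees $o(K^{-1/2})$.

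Our second contribution answers the question about the hybrid method. Its value can exceed $(f^*)^{2/p-\varepsilon}$ with $f^*$ arbitrarily large, although the zero vector already attains the exponent $2/p$. Alternating greedy selection with local minimization restores the exponent $1/p$.

Section 2 proves (1.4). Section 3 constructs the hard matrices, and section 4 combines them with (1.3). Section 5 treats the hybrid method.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, $\mathbf 1$ for the all-ones vector, and $[h]=\{1,\dots,h\}$. A vector is $K$-sparse if $\|x\|_0\le K$. Complexity statements refer to deterministic algorithms with rational input and output. Graphs are simple.

## 2. Upper bounds for the objective value.

Let $x^*$ be a global minimizer and put $\Lambda=\max\{f^*,(f^*)^{1/p}\}$. Since $\|x^*\|_1\le\|x^*\|_\infty^{1-p}\|x^*\|_p^p$ and $\|x^*\|_\infty\le(f^*)^{1/p}$, we have

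$$\|Ax^*-b\|^2+\|x^*\|_1\le\Lambda. \tag{2.1}$$

The rounding below is a version of Maurey's sampling argument [18].

**THEOREM 2.1** (the rounding bound). *Under (1.2), one can compute in polynomial time an integer vector $x$ with $f(x)\le\min\{f(0),2\Lambda\}$. This vector satisfies (1.4).*

*Proof.* Compute a minimizer $y$ of $\|Ay-b\|^2+2\|y\|_1$ by convex quadratic programming [17]. Comparison with $0$ and $x^*$ shows that the optimal value is at most $\min\{f(0),2\Lambda\}$.

Round each $y_i$ independently to $X_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ with mean $y_i$. Then $\mathbb E|X_i|=|y_i|$ and $\operatorname{Var}X_i\le|y_i|$, so

$$\mathbb E\big(\|AX-b\|^2+\|X\|_1\big)\le\|Ay-b\|^2+2\|y\|_1 .$$

The conditional expectations are explicit rational numbers. We can therefore fix the coordinates one at a time without increasing the expectation. The resulting integer vector has $\|x\|_p^p\le\|x\|_1$, which proves the first claim.

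If $f^*\le1$, then (1.4) is immediate. Otherwise, use $f(x)\le f(0)^{1-p}(2\Lambda)^p\le2f(0)^{1-p}f^*$. ∎

## 3. Matrices with a residual gap.

The aim of this section is the following theorem. The essential point is that $N$ does not depend on $K$.

**THEOREM 3.1** (the residual gap). *There is an absolute constant $c_0$, and for each $k\ge2$ an integer $N=N(k)\ge2$, with the following property. For every fixed $K\ge 1$, an algorithm running in time $O_{k,K}(\nu^{c_0})$ maps a graph $G$ with $\nu$ vertices to a rational matrix $B$ with unit columns such that:*

(1) *If $G$ has a $k$-clique, then $B\bar x=0$ for some $\bar x\ge0$ with $\mathbf 1^T\bar x=1$ and $\|\bar x\|_0\le2N$.*

(2) *If $G$ has no $k$-clique, then every $K$-sparse $x$ satisfies*

$$\|x\|_1\le N\sqrt{\|x\|_0}\,\|Bx\|. \tag{3.1}$$

The difficulty is that coefficients of opposite signs can cancel in a shared row. We label the columns by matrices and determine their rows by linear maps of the labels. We then restrict the labels so that these maps rarely collide.

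### 3.1. Labels with few collisions.

For a positive integer $H$, put

$$h=16k^4H^2,\qquad d=k^2H^2,\qquad t=2h^2,\qquad R=kt^2/h,$$

$$g=\left\lfloor\frac{H^2}{16k\ln h}\right\rfloor,\qquad \pi_0=\left(1-\Big(1-\frac1{6h}\Big)^{g}\right)^k .$$

For fixed $k$ and $H\to\infty$, the number $\pi_0$ has order $(\ln H)^{-k}$. Hence we can fix $H$, depending only on $k$, so that

$$g\ge1,\qquad k(1-\pi_0)^{H^2}\le\frac1{6h}. \tag{3.2}$$

For $j\in[h]$, let $\Phi_j\in\mathbb Z^{t\times kt}$ send the coefficient vector of a polynomial of degree less than $kt$ to its first $t$ Taylor coefficients at the point $j$. For a field $F$, let $\mathcal M(F)=F^{kt\times t}$. By Hermite interpolation,

$$u\in\mathcal M(\mathbb C),\quad \Phi_ju=0\ \text{ for } k \text{ different indices } j\quad\Rightarrow\quad u=0. \tag{3.3}$$

We use the discrete Brascamp–Lieb inequality of Christ, Demmel, Knight, Scanlon, and Yelick [10, Theorem 2.5]. Let $\phi_j$ be linear maps on a finite-dimensional vector space over any field, and let $s_j\in[0,1]$. If $\dim U\le\sum_js_j\dim\phi_j(U)$ for every subspace $U$, then $|E|\le\prod_j|\phi_j(E)|^{s_j}$ for every nonempty finite set $E$.

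The first lemma combines this inequality with the Wronskian argument of Guruswami and Kopparty [14]. The combination is due to Brakensiek, Chen, Dhar, and Zhang [5]; we prove the form needed here.

**LEMMA 3.1.** *If $S\subset\mathcal M(\mathbb C)$ and $1\le|S|\le h^2$, then*

$$\sum_{j=1}^h\big(|S|-|\Phi_jS|\big)\le4k|S|\ln h .$$

*Proof.* Choose $\zeta\in\mathbb C^t$ so that $u\mapsto u\zeta$ is injective on $S$, and regard $E=S\zeta$ as a set of polynomials. Let $U\subseteq\operatorname{span}E$ be a subspace of dimension $l\ge1$, and put $l_j=\dim(U\cap\ker\Phi_j)$. Note that $l\le t/2$.

The Wronskian of a basis of $U$ is a nonzero polynomial of degree less than $lkt$. Up to a scalar, it is independent of the basis. Using a basis that extends one of $U\cap\ker\Phi_j$, we see that it vanishes at $j$ to order at least $l_j(t-l+1)\ge l_jt/2$. Thus $\sum_jl_j\le2kl$, that is, $\sum_j\dim\Phi_jU\ge(h-2k)l$.

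The Brascamp–Lieb inequality on $\operatorname{span}E$ gives $|S|^{h-2k}\le\prod_j|\Phi_jE|\le\prod_j|\Phi_jS|$. Therefore

$$\sum_j\Big(1-\frac{|\Phi_jS|}{|S|}\Big)\le\sum_j\ln\frac{|S|}{|\Phi_jS|}\le2k\ln|S|\le4k\ln h.\qquad∎$$

Large sets can have many collisions, but we show next that such sets have few degrees of freedom.

**DEFINITION 3.1.** A *pattern of size $\sigma\ge2$* is a set $\Pi$ of triples $(\alpha,\alpha',j)\in[\sigma]^2\times[h]$, with $\alpha\ne\alpha'$, in which every $\alpha\in[\sigma]$ occurs as the first entry with at least $d$ different indices $j$. Its *solution space* is

$$V_\Pi=\{y\in\mathcal M(\mathbb C)^\sigma:\ \Phi_jy_\alpha=\Phi_jy_{\alpha'}\ \text{ for all }(\alpha,\alpha',j)\in\Pi\}.$$

The next proof uses random seeding, in the spirit of work on contagious sets in expanders [11].

**LEMMA 3.2.** *If $V_\Pi$ contains a tuple $(u_1,\dots,u_\sigma)$ with distinct entries, then $\dim V_\Pi\le R\sigma/3$.*

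*Proof.* By (3.3), a pair $(\alpha,\alpha')$ occurs in $\Pi$ with fewer than $k$ indices. Hence each $\alpha$ has a set $\Gamma(\alpha)$ of $d/k=kH^2$ partners $\alpha'$ that are joined to it by triples with pairwise different indices. Again by (3.3),

$$y\in V_\Pi\ \text{ vanishes at } k\text{ elements of }\Gamma(\alpha)\quad\Rightarrow\quad y_\alpha=0. \tag{3.4}$$

Fix $\alpha$ and a nonempty $I\subseteq\Gamma(\alpha)$. Put $J=I\cup\bigcup_{i\in I}\Gamma(i)$ and $S=\{u_i:i\in J\}$. Then $|S|=|J|\le h^2$. For each $j$, at most $2(|S|-|\Phi_jS|)$ elements of $S$ share their $\Phi_j$-image with another element of $S$. Each $u_i$ with $i\in I$ does so for at least $kH^2$ indices. Lemma 3.1 gives

$$kH^2|I|\le8k|J|\ln h .$$

Thus $|J|\ge2kg|I|$, and so $|\bigcup_{i\in I}\Gamma(i)|\ge kg|I|$. By Hall's theorem, there are pairwise disjoint sets $P_{\alpha,i}\subseteq\Gamma(i)$, $i\in\Gamma(\alpha)$, each of size $kg$. Divide each of them into $k$ groups of size $g$.

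Form $S_1\subseteq[\sigma]$ by including each element independently with probability $1/(6h)$. Say that $i\in\Gamma(\alpha)$ is *hit for $\alpha$* if all $k$ groups of $P_{\alpha,i}$ meet $S_1$. For fixed $\alpha$, these events are independent and have probability $\pi_0$.

Let $S_2$ consist of those $\alpha$ for which fewer than $k$ elements are hit. Dividing $\Gamma(\alpha)$ into $k$ parts of size $H^2$ shows that

$$\Pr(\alpha\in S_2)\le k(1-\pi_0)^{H^2}\le\frac1{6h}.$$

Consequently, some outcome has $|S_1\cup S_2|\le\sigma/(3h)$.

Suppose $y\in V_\Pi$ vanishes on $S_1\cup S_2$. By (3.4), it vanishes at every hit element, and then at every $\alpha\notin S_2$. Restriction to $S_1\cup S_2$ is therefore injective on $V_\Pi$, and $\dim V_\Pi\le kt^2\sigma/(3h)=R\sigma/3$. ∎

A generic polynomial map now excludes all these patterns. Generic polynomials were used to exclude configurations in extremal graph theory in [4].

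**LEMMA 3.3.** *For each $K$, there are an integer $q_0$ and a polynomial map $\chi$ on $\mathcal M$, with $R$ components and integer coefficients, such that the following holds for every prime $q>q_0$. If $S$ lies in one fiber of $\chi:\mathcal M(\mathbb F_q)\to\mathbb F_q^R$ and $|S|\le2K$, then*

$$\sum_{j=1}^h\big(|S|-|\Phi_jS|\big)\le d|S|. \tag{3.5}$$

*Proof.* Let $\mathcal P$ be the vector space of polynomial maps $\mathcal M(\mathbb C)\to\mathbb C^R$ of degree at most $2K$. Fix a pattern $\Pi$ of size $\sigma\le2K$. For distinct $y_1,\dots,y_\sigma$, interpolation shows that

$$\chi(y_1)=\dots=\chi(y_\sigma) \tag{3.6}$$

imposes $R(\sigma-1)$ independent linear conditions on $\chi\in\mathcal P$.

Consider the pairs $(y,\chi)$ satisfying (3.6) in which $y\in V_\Pi$ has distinct entries. By Lemma 3.2, this locally closed set is empty or has dimension at most

$$R\sigma/3+\dim\mathcal P-R(\sigma-1)<\dim\mathcal P .$$

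Its projection lies in a proper algebraic subset of $\mathcal P$. There are finitely many patterns of size at most $2K$, and integer points are Zariski dense. Hence some $\chi$ with integer coefficients avoids all these projections.

For this $\chi$ and each such $\Pi$, form the polynomial system consisting of the equations of $V_\Pi$, the equations (3.6), and

$$\operatorname{tr}\big(\zeta_{\alpha\alpha'}^T(y_\alpha-y_{\alpha'})\big)=1\qquad(\alpha<\alpha'),$$

where the $\zeta_{\alpha\alpha'}$ are new matrix variables. Over any field, the last equations express that the $y_\alpha$ are distinct. The system has integer coefficients and no complex solution. By the Nullstellensatz, the ideal that it generates over $\mathbb Z$ contains a positive integer. Choose one such integer for each pattern, and let $q_0$ be the largest. None of the systems has a solution modulo a prime $q>q_0$.

It follows that every nonempty $S$ as in the statement has an element that shares its $\Phi_j$-image for fewer than $d$ indices $j$. Otherwise, the collisions in $S$ would form a pattern whose system is solvable modulo $q$. Removing this element lowers the left side of (3.5) by less than $d$, and induction completes the proof. ∎

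From now on, $q>q_0$ is prime and "fiber" means a fiber of $\chi$ in $\mathcal M(\mathbb F_q)$. We pass from counting to ℓ₁ estimates by the ordering argument of Berinde et al. [2].

**LEMMA 3.4.**

(1) *Let $S$ lie in a fiber, with $|S|\le2K$, and let $\mu:S\to[0,\infty)$. For each $j$, one can choose one* $j$-leader *in each class of elements of $S$ with equal $\Phi_j$-image so that*

$$\sum_{j}\ \sum_{u\text{ not a }j\text{-leader}}\mu(u)\le d\sum_{u\in S}\mu(u).$$

(2) *Let $z$ be a real $K$-sparse vector indexed by a product of at most three fibers. Let $z^{(j)}$ be obtained by adding the entries whose indices have the same componentwise $\Phi_j$-image. Then $\sum_j\|z^{(j)}\|_1\ge\frac h2\|z\|_1$.*

*Proof.* (1) Order $S$ by nonincreasing $\mu$, and let the first element of each class be its leader. For the indicator function of an initial segment, the required inequality is (3.5) applied to that segment. The function $\mu$ is a nonnegative combination of these indicators.

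(2) Apply (1) to each marginal of $|z|$. Let $\delta_j$ be the $|z|$-mass of the tuples having a component that is not a $j$-leader. Then $\sum_j\delta_j\le3d\|z\|_1$. The remaining tuples have distinct images, so $\|z^{(j)}\|_1\ge\|z\|_1-2\delta_j$. Sum over $j$ and use $6d\le h/2$. ∎

### 3.2. Proof of Theorem 3.1.

As in [16], we compare $k$ encoded vertices one code symbol at a time. A second, transposed encoding will control cancellation.

*Construction.* Let $q$ be the least prime exceeding $\max\{q_0,\nu^{2/(kt^2)}\}$, and put $Q=q^{kt^2}=|\mathcal M(\mathbb F_q)|$. Then $Q\ge\nu^2$ and $Q=O_{k,K}(\nu^2)$. Some fiber has at least $Q^{1-1/h}\ge\nu$ elements. Identify the vertices of $G$ with distinct elements of that fiber.

For each of the $Q^2$ tuples $(\gamma_1,\dots,\gamma_h,\gamma_1',\dots,\gamma_h')\in(\mathbb F_q^R)^{2h}$, we define a real matrix block. Its rows are indexed by

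$$(s,j,e;Z,Y,Y'),\qquad s,j\in[h],\quad e=(i,i')\in[k]^2,\quad Z,Y,Y'\in\mathbb F_q^{t\times t}.$$

It has two kinds of columns, with zeros in all unspecified positions.

- An *edge column* is indexed by $(s,e;u,v,v')$. Here $u\in\mathcal M(\mathbb F_q)$ satisfies $\chi(u)=\gamma_s$, and $v,v'$ are vertices, required to be adjacent when $i\ne i'$. It has entry $1$ in the $h$ rows
$$(s,j,e;\Phi_ju,\Phi_jv,\Phi_jv'),\qquad j\in[h].$$
- A *check column* is indexed by $(j;w)$. Here $w=[w^1\ \cdots\ w^k]\in\mathbb F_q^{t\times kt}$ has square blocks and satisfies $\chi(w^T)=\gamma_j'$. It has entry $-1$ in the $k^2h$ rows
$$(s,j,e;w\Phi_s^T,w^i,w^{i'}),\qquad s\in[h],\quad e=(i,i')\in[k]^2 .$$

Let $C$ be the direct sum of the blocks, and put $N=k^2h$. The column norms $\sqrt h$ and $k\sqrt h$ are integers. Dividing by them gives a rational matrix $B$ with unit columns. The construction takes time $O_{k,K}(\nu^{c_0})$ for an absolute constant $c_0$.

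*Proof of* (1). Let $v_1,\dots,v_k$ be a clique. Set

$$X=[v_1\ \cdots\ v_k],\qquad u_s=X\Phi_s^T,\qquad w_j=\Phi_jX.$$

Then $\Phi_ju_s=w_j\Phi_s^T$ and $\Phi_jv_i=w_j^i$. Take the block with $\gamma_s=\chi(u_s)$ and $\gamma_j'=\chi(w_j^T)$. In this block, the $N$ edge columns $(s,(i,i');u_s,v_i,v_{i'})$ and the $h$ check columns $(j;w_j)$ sum to zero. Rescaling gives $\bar x$.

*Proof of* (2). We first show that

$$\|z\|_1\le\|Cz\|_1\qquad\text{for every }K\text{-sparse }z. \tag{3.7}$$

It suffices to treat one block. Write $z=z_E+z_C$ for the parts on the edge and check columns.

Edge columns with different $(s,e)$ meet disjoint rows. Applying Lemma 3.4(2) for each $(s,e)$ gives

$$\tfrac h2\|z_E\|_1\le\|Cz_E\|_1\le\|Cz\|_1+k^2h\|z_C\|_1. \tag{3.8}$$

Next, let each edge column give the absolute value of its coefficient, as a weight, to each of its two vertices. The total weight is $2\|z_E\|_1$, carried by at most $2K$ vertices. Choose leaders among these vertices by Lemma 3.4(1).

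Call a row $(s,j,(i,i');Z,Y,Y')$ *bad* if $i\ne i'$ and there are no adjacent $j$-leaders $v,v'$ with $\Phi_jv=Y$ and $\Phi_jv'=Y'$. This property does not depend on $s$ or $Z$. An edge column in the support of $z$ can meet a bad row with index $j$ only if one of its vertices is not a $j$-leader. Hence

$$\|(Cz_E)_{\rm bad}\|_1\le2d\|z_E\|_1. \tag{3.9}$$

On the other hand, every check column $(j;w)$ meets bad rows for some $e$. Otherwise, the unique $j$-leaders with images $w^1,\dots,w^k$ would exist and be pairwise adjacent, giving a $k$-clique.

For fixed $(j,e)$, let $W(j,e)$ be the set of $w$ for which the $h$ rows of $(j;w)$ with index $e$ are bad. The transposes of these $w$ lie in one fiber, and $w\Phi_s^T=(\Phi_sw^T)^T$. Adding together the bad rows with the same $(s,j,e,Z)$ can only decrease the ℓ₁ norm. By Lemma 3.4(2), with the sum taken over $s$, the bad rows with indices $(j,e)$ therefore contribute at least

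$$\tfrac h2\sum_{w\in W(j,e)}|z_{(j;w)}|$$

to $\|(Cz_C)_{\rm bad}\|_1$. Summing over $(j,e)$ and using (3.9), we obtain

$$\tfrac h2\|z_C\|_1\le\|(Cz_C)_{\rm bad}\|_1\le\|Cz\|_1+2d\|z_E\|_1. \tag{3.10}$$

Put $\delta=\|Cz\|_1/h$. Since $d=h/(16k^2)$, inequalities (3.8) and (3.10) become

$$\|z_E\|_1\le2\delta+2k^2\|z_C\|_1,\qquad \|z_C\|_1\le2\delta+\frac{\|z_E\|_1}{4k^2}.$$

They give $\|z_E\|_1\le(4+8k^2)\delta$ and $\|z_C\|_1\le5\delta$. As $9+8k^2\le h$, this proves (3.7).

Finally, let $x$ be $K$-sparse. Obtain $z$ by dividing its entries by the column norms of $C$, so that $Cz=Bx$. These norms are at most $\sqrt N$, and $Bx$ has at most $N\|x\|_0$ nonzero entries. Thus

$$\|x\|_1\le\sqrt N\|z\|_1\le\sqrt N\|Bx\|_1\le N\sqrt{\|x\|_0}\,\|Bx\|.\qquad∎$$

## 4. Optimality of the upper bounds.

Inequality (3.1) concerns only sparse vectors. The lower bound (1.3) lets us apply it to every local minimizer. We also use the identity

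$$2\|Ax\|^2+p\|x\|_p^p=2b^TAx, \tag{4.1}$$

which holds at each local minimizer because the derivative of $\tau\mapsto f(\tau x)$ vanishes at $\tau=1$.

**THEOREM 4.1** (the optimal order). *Assume* (H), *and fix a rational $p\in(0,1)$. No polynomial-time algorithm has any one of the following properties on all instances with $\lambda=1$ and unit columns. All limits are as $\tau\to\infty$.*

(1) *It returns $x$ with $f(x)\le\psi(f^*)$, where $\psi$ is a fixed nondecreasing function with $\psi(\tau)=o(\tau^{1/p})$.*

(2) *It returns $x$ with $f(x)\le\rho(f(0))f^*$, where $\rho$ is a fixed function with $\rho(\tau)=o(\tau^{1-p})$.*

(3) *For a fixed function $\omega(\tau)\to\infty$, it accepts whenever*

$$f^*\le\min\{\omega(f(0))f(0)^p,\ f(0)/2\},$$

*and rejects whenever $0$ is the only local minimizer.*

*Proof.* Fix a positive integer $\kappa$ with $pL^p>\kappa^{-2}$. Given $k\ge2$ and a positive integer $\beta$, take $B$ from Theorem 3.1 with $K=\kappa^2\beta^2$. Put

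$$M=2\kappa\beta N,\qquad \eta=\frac{2M}{M^2+1},\qquad \xi=\frac{M^2-1}{M^2+1},$$

$$A=\begin{pmatrix}\eta\mathbf 1^T\\ \xi B\end{pmatrix},\qquad b=\begin{pmatrix}\beta\\0\end{pmatrix}.$$

The matrix $A$ is rational with unit columns, and $f(0)=\beta^2$. Also $1/M\le\eta\le2/M$ and $\xi^2\ge1/2$.

Suppose $G$ has a $k$-clique. Then $x=(\beta/\eta)\bar x$ solves $Ax=b$. Hölder's inequality gives $\|\bar x\|_p^p\le(2N)^{1-p}$, so

$$f^*\le(2\kappa\beta^2N)^p(2N)^{1-p}\le2\kappa N\beta^{2p}. \tag{4.2}$$

Suppose $G$ has no $k$-clique, and let $x\ne0$ be a local minimizer. By (1.3) and (4.1),

$$\frac{\|x\|_0}{\kappa^2}<p\|x\|_p^p=2b^TAx-2\|Ax\|^2\le\frac{\beta^2}2. \tag{4.3}$$

Hence $x$ is $K$-sparse. Since $\beta\eta N\le1/\kappa$, inequality (3.1) yields

$$2b^TAx\le2\beta\eta\|x\|_1\le\frac{2\sqrt{\|x\|_0}}{\kappa}\|Bx\|\le\frac{\|x\|_0}{\kappa^2}+\|Bx\|^2\le\frac{\|x\|_0}{\kappa^2}+2\|Ax\|^2 .$$

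This contradicts (4.3). As $f$ attains its minimum, $0$ is its only local minimizer and $f^*=\beta^2$.

Now suppose that an algorithm as in (1), (2), or (3) exists. Because $N$ does not depend on $\beta$, for each $k$ we can fix $\beta$ so large that, respectively,

$$\psi(2\kappa N\beta^{2p})\le\frac{\beta^2}2,\qquad 2\kappa N\beta^{2p}\rho(\beta^2)\le\frac{\beta^2}2,\qquad\text{or}\qquad 2\kappa N\le\min\Big\{\omega(\beta^2),\frac{\beta^{2-2p}}2\Big\}.$$

In cases (1) and (2), the output has value at most $\beta^2/2$ if there is a clique, by (4.2), and at least $\beta^2$ otherwise. Evaluating $f$ to within $1/8$, which takes polynomial time, separates the two cases. In case (3), the algorithm separates them itself. We have decided $k$-clique in time $O_k(\nu^c)$ with $c$ independent of $k$, contrary to (H). ∎

*Remark 4.1.* If $f(0)\ge2$ and $f^*<(f(0)/2)^p$, Theorem 2.1 finds a point better than zero. Part (3) shows that, under (H), the threshold $f(0)^p$ cannot be enlarged by any factor tending to infinity.

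**THEOREM 4.2** (the optimal rate of sparse approximation). *Assume* (H). *Fix $p\in(0,1)$ and a sequence $\varepsilon_K=o(K^{-1/2})$. There is no polynomial-time algorithm that, given $K$, a matrix $A$ with unit columns, and $b\in\operatorname{range}A$, always returns a $K$-sparse $x$ with*

$$\|Ax-b\|\le\varepsilon_K\min\{\|y\|_p:Ay=b\}.$$

*Proof.* Given $k$, fix $K$ so that $\varepsilon_K(2N)^{1/p}<\delta:=2/(5N\sqrt K)$. With $B$ from Theorem 3.1, put

$$A=\frac15\begin{pmatrix}3\cdot\mathbf 1^T\\4B\end{pmatrix},\qquad b=\frac15\begin{pmatrix}3\\0\end{pmatrix}.$$

If there is a $k$-clique, then $A\bar x=b$ and $\|\bar x\|_p\le(2N)^{1/p}$. The algorithm returns a residual smaller than $\delta$.

Suppose there is no $k$-clique, and let $x$ be $K$-sparse. If $\mathbf 1^Tx\le1/2$, the residual is at least $3/10\ge\delta$. Otherwise, it is at least $\frac45\|Bx\|\ge\delta$ by (3.1).

Run the algorithm for its allotted time, and accept exactly when it returns a $K$-sparse vector with residual smaller than $\delta$. This contradicts (H) as before. ∎

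## 5. The hybrid OMP-SG method.

At each step, OMP adds the column most correlated with the current least-squares residual. It stops, at the latest, when that residual is zero. The output of OMP-SG [8, Algorithm 3] is supported on the selected columns.

For comparison, $\|b\|\le\|Ax^*-b\|+\|x^*\|_1$ gives

$$f(0)\le\big(\sqrt{f^*}+(f^*)^{1/p}\big)^2, \tag{5.1}$$

so the zero vector has value at most $4(f^*)^{2/p}$ when $f^*\ge1$. The hybrid method does not improve this exponent, even if its second stage is solved globally.

**THEOREM 5.1.** *For all $p,\varepsilon\in(0,1)$, there are instances with $\lambda=1$, unit columns, and arbitrarily large $f^*$ on which every vector supported on the columns selected by OMP has value at least $(f^*)^{2/p-\varepsilon}$.*

*Proof.* Let $e_0,\dots,e_l$ be the standard basis of $\mathbb R^{l+1}$. Put $u=e_1+\dots+e_l$, $\beta=(4/3)^{p(l-1)/2}$, and $b=\beta u$. Take the columns

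$$a_1=e_1,\qquad a_i=\frac{3e_i-4e_{i-1}}5\quad(2\le i\le l),\qquad a_\pm=\frac u{2l}\pm\sqrt{1-\frac1{4l}}\;e_0 .$$

Since $b=\beta l(a_++a_-)$, we have $f^*\le2(\beta l)^p$.

After $a_1,\dots,a_{i-1}$ have been selected, the residual is $\beta(e_i+\dots+e_l)$. Its inner product with $a_i$ is at least $3\beta/5$. Its inner product with each of $a_{i+1},\dots,a_l$ is $-\beta/5$, and with $a_\pm$ it lies in $[0,\beta/2]$. Thus OMP selects $a_1,a_2,\dots$ in order and never selects $a_\pm$.

Let $x$ be supported on $a_1,\dots,a_l$, and put $y=\sum_{i=1}^l(3/4)^{l-i}e_i$. Then $\|y\|^2\le16/7$ and $y^Ta_i=0$ for $2\le i\le l$, so

$$y^T(b-Ax)\ge\beta-(3/4)^{l-1}|x_1|.$$

If $|x_1|\le\frac\beta2(4/3)^{l-1}$, then $\|Ax-b\|^2\ge7\beta^2/64$. Otherwise, $|x_1|^p\ge\beta^2/2$. In both cases $f(x)\ge\beta^2/10$.

As $l\to\infty$, we have $l=O(\ln\beta)$, so $(f^*)^{2/p-\varepsilon}=o(\beta^2)$. Finally, $f^*\to\infty$ by (5.1). ∎

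The remedy is to select each column from the residual of the penalized fit.

**ALGORITHM 1** (alternating selection and descent). Start from $x=0$.

*Step 1.* Put $r=b-Ax$ and choose $j$ maximizing $|a_j^Tr|$. If $|a_j^Tr|\le3/2$, stop.

*Step 2.* Put $x'=x+\operatorname{sign}(a_j^Tr)e_j$. Replace $x$ by any local minimizer of $f$ with value at most $f(x')$, and return to Step 1.

**THEOREM 5.2.** *Under (1.2), Algorithm 1 stops after at most $f(0)$ local minimizations. Its output, and every other local minimizer with $\|A^T(b-Ax)\|_\infty\le3/2$, satisfies*

$$f(x)\le\frac3p\max\{f^*,(f^*)^{1/p}\}.$$

*Proof.* Let $x$ be a local minimizer; the initial point $0$ is one. If $x_i\ne0$, the first order condition and (1.3) give

$$|a_i^Tr|=\frac p2|x_i|^{p-1}\le\Big(\frac p2(1-p)^{p-1}\Big)^{\frac1{2-p}}<1,$$

because $(1-p)^{p-1}\le e^{1/e}<2$. Hence the index used in Step 2 lies outside the support, and

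$$f(x')-f(x)=-2|a_j^Tr|+\|a_j\|^2+1<-1 .$$

This bounds the number of rounds.

For the value, we use the standard comparison with an ℓ₁ representation from the analysis of greedy methods [1]. Let $r^*=b-Ax^*$. By (4.1) and the stopping test,

$$2\|r\|^2+p\|x\|_p^p=2r^Tb=2r^Tr^*+2r^TAx^*\le\|r\|^2+\|r^*\|^2+3\|x^*\|_1 .$$

Therefore $pf(x)\le\|r^*\|^2+3\|x^*\|_1\le3\Lambda$ by (2.1). ∎

*Remark 5.1.* Theorem 5.2 counts exact local minimizations. The guarantee in polynomial bit complexity is Theorem 2.1.

## 6. Final remarks.

In the unit supplied by the lower bound theory, for rational $p$ and under (H), the best polynomial-time guarantee for ℓ₂-ℓₚ minimization has order $(f^*)^{1/p}$ as $f^*\to\infty$. It is attained by rounding an ℓ₁ solution, and by any local minimizer that passes one correlation test.

These are worst-case statements over all matrices. The constants in section 3 are very large, and the results do not limit what can be achieved for incoherent or random designs. We have not determined whether P ≠ NP alone suffices for Theorems 4.1 and 4.2.
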